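# Hybrid Optimization with Polymatroid Resources: Approximation Thresholds for Sigmoid Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the maximization of sigmoid utilities when each task draws on at most $k$ resources and each resource is an arbitrary polymatroid. A utility has steepness at most $p$ if it is a concave function of $t^p$. For fixed $p>1$ and large $k$, we show that the best polynomial-time approximation factor for this class is $(\gamma_p+o(1))(\ln k)^{p-1}$, unless P = NP. The constant $\gamma_p$ is explicit. If each job must also choose one of several alternatives, then the best factor is $(1+o(1))(\ln k/\ln\ln k)^p$. For arbitrary nondecreasing utilities, we show that $(1+o(1))\ln k/\ln\ln k$ is the smallest enlargement of the resources that allows nearly all of the original optimum to be recovered in polynomial time, again unless P = NP. The algorithms are deterministic and use only value oracles.

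## I. Introduction

An operator who inspects a camera feed learns little in the first moments, then improves quickly, and finally saturates. The return on her time is a sigmoid function. Srivastava and Bullo [1], [2] observed that such utilities make resource allocation a hybrid problem: one has to select the tasks to be served and also divide a continuous resource among them. They gave a factor 2 algorithm for a single budget. As future directions, they proposed networks of resources and general non-convex utilities.

In a surveillance system, a feed uses several resources at once, and these resources are rarely plain budgets. The feed crosses a communication network and then reaches a team whose members have different qualifications. Each of these resources is a polymatroid. We ask how well sigmoid utilities can be optimized in such a system.

For concave utilities the problem is convex, and on one polymatroid it is solved greedily [3], [4]. Non-concave utilities under linear constraints have been treated by semidefinite relaxations [5], [7] and by branch and bound [6]. Cardinal and Dumeunier [8] showed, in the language of set cover, that $p$ is the best factor for the utility $t^p$ on a single coverage resource.

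Step utilities lead to packing integer programs. With $k$ linear constraints per variable, these have an $O(k)$ approximation [9], and rounding can be done with overload $O(\ln k/\ln\ln k)$ [10]. Related hardness results for congestion are proved in [11]. For $k$ matroid constraints, iterative refinement gives overload $k$ [12].

We treat non-concave utilities and many polymatroids together. The usual concave envelope relaxation does not help here, since its gap is unbounded even for one polymatroid (Example 5). The contributions of this work are:

i) We develop a penalty method that controls the overload of arbitrary polymatroids at the rate of a Poisson tail.

ii) For steepness at most $p>1$ and large $k$, we prove that the approximation threshold of the hybrid allocation problem is $(\gamma_p+o(1))(\ln k)^{p-1}$.

iii) Under the same assumptions, we prove that the threshold of the hybrid assignment problem is $(1+o(1))(\ln k/\ln\ln k)^p$.

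iv) For arbitrary nondecreasing utilities, we prove that the threshold for enlarging the resources is $(1+o(1))\ln k/\ln\ln k$. For allocation on one polymatroid, we show that an enlargement by $2+\varepsilon$ recovers the full optimum.

The three matching lower bounds use only plain budgets. Thus, to first order, general polymatroids are no harder than budgets.

Several ingredients are borrowed. Exponential penalties come from online routing [13], and a greedy choice by the ratio of penalty to gain is used for linear constraints in [14]. We apply these ideas to the overflows of a polymatroid, at every level of value density. Our trimming step is Edmonds' greedy algorithm [15]. A different approach to concentration for multiples of a matroid appears in [18]. The reduction adapts Feige's partition systems [16], which also yield Poisson thresholds in [17], and its analysis uses Cramér's change of measure.

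Section II contains preliminaries, and Section III develops the penalty method. Sections IV and V treat the allocation and assignment problems. Section VI concludes.

## II. Preliminaries

### A. Sigmoid functions and steepness

A *utility* is a nondecreasing function $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. It has *steepness at most* $p$ if $f(t)=g(t^p)$ for a continuous concave function $g$. For smooth $f$, this says that $tf''(t)\le(p-1)f'(t)$. Concavity of $g$ gives

$$f(\theta t)\ge\theta^pf(t),\qquad \theta\in[0,1].\tag{1}$$

The Hill function $t^p/(1+t^p)$ and the Weibull function $1-e^{-t^p}$ have steepness at most $p$. The logistic function $1/(1+e^{\nu-\mu t})$ of Pew's model, with $\mu,\nu>0$, has steepness at most $1+\nu$. Step functions and drift-diffusion curves with a positive threshold have no finite steepness. They are covered in Section V.

For $p>1$, let $b_p>1$ be the root of $b\ln b=p(b-1)$, and define

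$$\gamma_p=\frac{b_p^{\,p}}{\big((p-1)(b_p-1)\big)^{p-1}}.$$

For example, $\gamma_2\approx6.18$ and $\gamma_3\approx4.75$. The function $z/(1-e^{-z})$ increases from $1$ to $\infty$ on $z>0$. Hence $b_p$ is unique, and $(e^z-1)/z^p$ is smallest at $z=\ln b_p$. Evaluating it there gives

$$e^z-1\ \ge\ \gamma_p\,\frac{(p-1)^{p-1}}{p^p}\,z^p,\qquad z\ge0.\tag{2}$$

### B. Polymatroid resources

There are $N$ tasks and a finite set $E$ of resources. Resource $e$ is used by a set $N_e$ of tasks. It has coefficients $a_{ei}>0$ for $i\in N_e$, and a nondecreasing submodular function $r_e$ on the subsets of $N_e$, with $r_e(\emptyset)=0$. The feasible set is

$$P=\Big\{t\in\mathbb R^N_{\ge0}\ \Big|\ \sum_{i\in B}a_{ei}t_i\le r_e(B)\ \text{ for all } e\in E,\ B\subseteq N_e\Big\}.$$

Each task uses at least one and at most $k$ resources.

A *link* is a resource with unit coefficients whose function $r_e$ is constant on nonempty sets, that is, a plain budget. For a team, $r_e(B)$ is the total time of the operators qualified for some task in $B$. For a camera network, $r_e(B)$ is the maximum flow from the cameras in $B$ to the control room. Every system of linear packing constraints with at most $k$ nonzero entries per column is also included.

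Let $T_i=\min_e r_e(\{i\})/a_{ei}$, where $e$ ranges over the resources of task $i$. Tasks with $T_i=0$ can be fixed at zero, so we assume that $T_i>0$. For $\eta\in(0,1)$ with $1/\eta$ an integer, define the grid

$$G_i=\{m\eta T_i/N\mid m=1,\dots,N/\eta\}.$$

**Lemma 1 (Grid).** For every $t\in P$ there is $o\in P$ with $o_i\in G_i$ and $o_i\ge(1-\eta)t_i$ for all $i$.

*Proof:* Allocating $T_i$ to task $i$ alone is feasible. By convexity, the vector with entries $(1-\eta)t_i+\eta T_i/N$ lies in $P$. It dominates the vector obtained by rounding $(1-\eta)t$ up to the grid. ∎

The algorithms access the utilities and the functions $r_e$ through value oracles. We count oracle calls and arithmetic operations. Submodular minimization takes polynomially many of these [19]. We write $y(B)=\sum_{i\in B}y_i$.

### C. Label cover and nets

A label cover instance consists of a simple biregular bipartite graph on $\mathcal L\cup\mathcal R$, alphabets $\Sigma_1$ and $\Sigma_2$, and a map $\pi_{uv}:\Sigma_1\to\Sigma_2$ for each edge $uv$ with $u\in\mathcal L$. A labeling satisfies the edge if $\pi_{uv}$ sends the label of $u$ to the label of $v$. We use two known results.

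**Fact A** (PCP theorem and parallel repetition [16], [20]). There is a constant $C$ with the following property. For every fixed $\sigma\in(0,1/2)$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\sigma$ can be. The degrees and alphabet sizes depend only on $\sigma$ and are at most $\sigma^{-C}$.

**Fact B** (Nets [21]). For every finite set $X\subset\mathbb R^d$ and every $\xi\in(0,1/2)$, some subset of $X$ of size $O((d/\xi)\ln(d/\xi))$ meets every open halfspace that contains at least a fraction $\xi$ of $X$.

## III. Overflow and Exponential Penalty

For a load vector $y\in\mathbb R_{\ge0}^{N_e}$ and an integer $j\ge0$, define the *overflow* above $j$ copies of resource $e$ by

$$\Omega_{e,j}(y)=\max_{B\subseteq N_e}\big(y(B)-j\,r_e(B)\big).$$

It is nonnegative and nondecreasing in $y$, and it vanishes at $y=0$. Raising one entry of $y$ by $w$ raises the overflow by at most $w$. Let $\mathbf 1_i$ denote the $i$th unit vector.

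**Lemma 2 (Overflow).** The following statements hold.

i) If $y\le y'$ and $w\ge0$, then
$$\Omega_{e,j}(y+w\mathbf 1_i)-\Omega_{e,j}(y)\le\Omega_{e,j}(y'+w\mathbf 1_i)-\Omega_{e,j}(y').$$

ii) If $x\ge0$ and $x(B)\le r_e(B)$ for all $B$, then $\Omega_{e,j}(y+x)\le\Omega_{e,j-1}(y)$ for $j\ge1$.

*Proof:* Let $B$ attain $\Omega_{e,j}(y+w\mathbf 1_i)$ and let $B'$ attain $\Omega_{e,j}(y')$. If $i\notin B$, then the left side of i) is zero. Otherwise, use $B\cup B'$ for $y'+w\mathbf 1_i$ and $B\cap B'$ for $y$. Statement i) follows from submodularity and from

$$y'(B\cup B')+y(B\cap B')\ge y(B)+y'(B').$$

Statement ii) holds separately for each set $B$ in the maximum. ∎

A *request* $q$ consists of a task $i_q$ and an amount $\tau_q\in G_{i_q}$. We build a list $S$ of requests, with repetitions allowed. Each entry receives a fixed *worth* $v_q>0$. Its load on a resource $e$ of task $i_q$ is $w_{eq}=a_{ei_q}\tau_q$.

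For $\lambda>0$, let $y_e^S(\lambda)$ be the load vector on $e$ produced by the requests with density $v_q/w_{eq}>\lambda$. Given $b>1$, define the *penalty*

$$\Phi(S)=\sum_{e\in E}\ \sum_{j\ge0}b^j\int_0^\infty\Omega_{e,j}\big(y_e^S(\lambda)\big)\,d\lambda .$$

Each request is feasible by itself, so the terms with $j\ge|S|$ vanish. The integrands are step functions. Thus $\Phi(S)$ can be evaluated with at most $|E||S|^2$ submodular minimizations.

A list of small penalty can be trimmed to fit into a few copies of the resources with little loss of worth.

**Lemma 3 (Trimming).** For every integer $c\ge1$, one can compute in polynomial time fractions $\theta_q\in[0,1]$ such that the allocation

$$t_i=\frac1c\sum_{q:\,i_q=i}\theta_q\tau_q\tag{3}$$

lies in $P$, and $\sum_q(1-\theta_q)v_q\le b^{-c}\Phi(S)$.

*Proof:* Fix $e$, and add the requests that use $e$ in order of nonincreasing density. Let $d_q\in[0,w_{eq}]$ be the increase of $\Omega_{e,c}$ caused by $q$, and put $\theta_{eq}=1-d_q/w_{eq}$.

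Let $y$ be the total load vector and let $B\subseteq N_e$. By Lemma 2 i), the increases caused by the requests of tasks in $B$ can only become smaller if all other requests are omitted. These smaller increases telescope, and hence

$$\sum_{q:\,i_q\in B}d_q\ge y(B)-c\,r_e(B).$$

Equivalently, $\sum_{q:\,i_q\in B}\theta_{eq}w_{eq}\le c\,r_e(B)$.

The requests of density greater than $\lambda$ form a prefix of the order, so their values $d_q$ sum to $\Omega_{e,c}(y_e^S(\lambda))$. Therefore

$$\sum_{q:\,i_q\in N_e}(1-\theta_{eq})v_q=\sum_{q:\,i_q\in N_e}\frac{v_q}{w_{eq}}d_q=\int_0^\infty\Omega_{e,c}\big(y_e^S(\lambda)\big)\,d\lambda .$$

Take $\theta_q=\min_e\theta_{eq}$ and sum over $e$. ∎

A *score* is a function $U$ on lists with $U(\emptyset)=0$ and nonnegative increments $U(q\mid S)=U(S,q)-U(S)$. Algorithm 1 raises a score while keeping the penalty low.

> **Algorithm 1** Penalized greedy
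>
> 1. Given: a score $U$, numbers $V>0$, $M\ge1$, $b>1$, $\beta\in(0,1)$, an integer $c\ge1$, and $\eta$. Set $S\leftarrow\emptyset$.
> 2. While $U(S)<\beta V$, perform steps 3 and 4.
> 3. Give each candidate request $q$ the worth $v_q=U(q\mid S)$. Call it *eligible* if $v_q\ge\eta(V-U(S))/(MN)$. If no request is eligible, go to step 5.
> 4. Append an eligible request that minimizes $(\Phi(S,q)-\Phi(S))/v_q$.
> 5. Trim $S$ by Lemma 3 and return the allocation (3).

The worths in $S$ sum to $U(S)$. The algorithm takes at most $1+MN/(\eta(1-\beta))$ rounds and always returns a point of $P$.

**Lemma 4 (Penalized greedy).** Suppose that some $o\in P$ with $o_i\in G_i$ satisfies

$$\sum_{i=1}^NU\big((i,o_i)\mid S\big)\ge\frac{V-U(S)}M\quad\text{for every list } S.\tag{4}$$

Put $A=M(b-1)/(1-\eta)$. Then the final list satisfies $U(S)\ge\beta V$ and $\sum_q(1-\theta_q)v_q\le\zeta\,U(S)$, where

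$$\zeta=\frac{k\,b^{-c}(1-\beta)^{-A}}{b-1}\Big(\frac1\beta+\frac A{1-\beta}\Big).\tag{5}$$

*Proof:* Consider one round, and write $U=U(S)$. Let $O$ be the set of eligible requests among the $(i,o_i)$, and let $W$ be their total worth. By (4),

$$W\ge(1-\eta)(V-U)/M>0.$$

In particular, the loop ends only when $U(S)\ge\beta V$.

Suppose that all of $O$ were appended, with these worths. Since $\Omega_{e,0}(y)=y(N_e)$, the terms of $\Phi(S,O)$ with $j=0$ sum to at most $k(U+W)$. Since $o\in P$, Lemma 2 ii) bounds the other terms by $b\Phi(S)$. Applying Lemma 2 i) for each $e$, $j$ and $\lambda$, we obtain

$$\sum_{q\in O}\big(\Phi(S,q)-\Phi(S)\big)\le\Phi(S,O)-\Phi(S)\le k(U+W)+(b-1)\Phi(S).$$

Put $\Psi=\Phi(S)+kV/(b-1)$. As $M/(1-\eta)\ge1$, the ratio selected in step 4 is at most

$$k+\frac{kU+(b-1)\Phi(S)}W\le\frac M{1-\eta}\cdot\frac{kV+(b-1)\Phi(S)}{V-U}=\frac{A\Psi}{V-U}.$$

A round that adds worth $v$ therefore multiplies $\Psi$ by at most $1+Av/(V-U)$.

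In every round except the last, this factor is at most $\big((V-U)/(V-U-v)\big)^A$. The product of these bounds telescopes to at most $(1-\beta)^{-A}$. The last factor is at most $1+AU^*/((1-\beta)V)$, where $U^*$ is the final score.

Initially $\Psi=kV/(b-1)$, and $V\le U^*/\beta$. Hence the final penalty is at most $b^c\zeta U^*$, and Lemma 3 completes the proof. ∎

## IV. Hybrid Allocation Problem

### A. Problem description

Given utilities $f_1,\dots,f_N$, the hybrid allocation problem is

$$\text{maximize}\quad F(t)=\sum_{i=1}^Nf_i(t_i)\quad\text{subject to}\quad t\in P.\tag{6}$$

We denote its supremum by OPT. With one link, (6) is the hybrid knapsack problem of [1]. With many links, it is network utility maximization on routes of length at most $k$.

**Example 5.** Let $N$ feeds share one operator who has one unit of time. Let each feed also have a private assistant who has $N^{-1/2}$ units. This is a single resource, with $r(B)=1+|B|N^{-1/2}$ for nonempty $B$. Take $f_i(t)=t^2$, which is the shape of a Hill function near zero.

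The optimum lies at a vertex, so it gives the shared unit to one feed, and $\mathrm{OPT}\le5$. The concave envelope of $f_i$ on $[0,T_i]$ is $T_it\ge t$. The envelope relaxation therefore has value at least $\sqrt N$.

### B. Approximation threshold

Subtracting the constants $f_i(0)$ only makes approximation harder, so we assume that $f_i(0)=0$. We write $f_i(t)=g_i(t^p)$.

Let $F_{\max}=\max_if_i(T_i)$, which we may assume to be positive. Then $F_{\max}\le\mathrm{OPT}\le NF_{\max}$. Hence one of the *guesses*

$$\bar V=NF_{\max}(1-\eta)^m,\qquad m=0,\dots,\lceil(\ln N)/\eta\rceil,$$

lies in $[(1-\eta)\mathrm{OPT},\mathrm{OPT}]$. We call such a guess *correct*.

> **Algorithm 2** Hybrid allocation
>
> 1. Given: $p>1$ and $\varepsilon>0$. Define $\varepsilon_1$ by $(1+\varepsilon_1)^{p-1}=1+\varepsilon/2$.
> 2. Set $\eta=1/\lceil\ln k\rceil$, $b=b_p$ and $L=\dfrac{(1+\varepsilon_1)\ln k}{(p-1)(b-1)}$.
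> 3. Set $c=\lceil bL\rceil$, $M=c^p$ and $\beta=L/c^p$.
> 4. Use the score $U(S)=\sum_ig_i\big(\sum_{q\in S:\,i_q=i}(\tau_q/c)^p\big)$.
> 5. For each guess $\bar V$, run Algorithm 1 with $V=(1-\eta)^p\bar V$. Return the best allocation.

Two lemmas prepare the matching lower bound. In both, $p>1$ is fixed, $\ell\to\infty$, and

$$\delta=\ell^{-p-2},\qquad s=\lfloor\ell/\ln\ell\rfloor.$$

The error terms depend only on $p$ and $\ell$.

**Lemma 6 (Rare overload).** Let $Y_\omega\in[0,1]$ be finitely many independent random variables with $\Pr(Y_\omega>0)\le\delta$. If $\Pr(\sum_\omega Y_\omega>1)<e^{-\ell}$, then

i) $\sum_\omega\mathbb E\big[Y_\omega^p\,\mathbf 1(Y_\omega>1/s)\big]=o(s^{-p})$;

ii) $\sum_\omega\mathbb E[Y_\omega^p]\le(1+o(1))\,\ell^{1-p}/\gamma_p$.

*Proof:* We first show that, for each integer $2\le m\le\ell$,

$$\sum_\omega\Pr(Y_\omega>1/m)\le m\,(2e^{-\ell/m}+\delta).\tag{7}$$

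Otherwise, we can greedily form $m$ disjoint groups of indices such that these probabilities sum to at least $x=2e^{-\ell/m}<1$ in each group. Each group contains a value above $1/m$ with probability at least $1-e^{-x}\ge x/2$. All groups do so with probability at least $e^{-\ell}$, and then the sum exceeds 1. This contradiction proves (7).

Apply (7) with $m=s$ and with $m=s'=\lfloor s/(p+2)\rfloor$. Since $e^{-\ell/s}\le1/\ell$ and $e^{-\ell/s'}\le\delta$, the sum in i) is at most

$$(s')^{-p}s(2/\ell+\delta)+3s'\delta=o(s^{-p}).$$

For ii), take $m=\lceil\sqrt\ell\rceil$, and put $X_\omega=Y_\omega\mathbf 1(Y_\omega\le1/m)$ and $X=\sum_\omega X_\omega$. By (7), this truncation changes the sum in ii) by $o(\ell^{-p})$. Fix $\varepsilon>0$, and suppose that

$$\sum_\omega\mathbb E[X_\omega^p]\ge(1+3\varepsilon)\ell^{1-p}/\gamma_p.$$

It suffices to deduce that $\Pr(X>1)\ge e^{-\ell}$ for large $\ell$.

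Put $a=(1+\varepsilon)^{1/p}$ and

$$h(x)=ax-(1+2\varepsilon)\frac{(p-1)^{p-1}}{p^p}x^p .$$

The maximum of $h$ on $x\ge0$ is

$$h^*=\Big(\frac{1+\varepsilon}{1+2\varepsilon}\Big)^{1/(p-1)}<1.$$

Fix a constant $K>0$ with $h(K)<0$.

Let $\Lambda(z)=\sum_\omega\ln\mathbb E[e^{zX_\omega}]$. For $0\le z\le K\ell$, we have $z^p\,\mathbb E[X_\omega^p]\le K^p\ell^{-2}$. Hence (2), together with $\ln(1+x)\ge x/(1+x)$, gives for large $\ell$

$$az-\Lambda(z)\le\ell\,h(z/\ell),\qquad0\le z\le K\ell .$$

The left side is concave, zero at $0$, and negative at $K\ell$. It therefore has a maximizer $z^*\in[0,K\ell)$ on $z\ge0$. At this point $\Lambda'(z^*)\ge a$, with equality if $z^*>0$.

Let $Q$ be the probability measure with density $e^{z^*X-\Lambda(z^*)}$. Under $Q$, the $X_\omega$ remain independent. Their sum has mean $\mu=\Lambda'(z^*)$ and variance at most $\mu/m$.

If $z^*=0$, then $Q$ is the original measure, and Chebyshev's inequality gives

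$$\Pr(X>1)\ge1-\frac{\mu}{m(\mu-1)^2}\ge\frac12.$$

If $z^*>0$, then $\mu=a$ and $Q(|X-a|\le m^{-1/3})\ge1/2$. Consequently,

$$\Pr(X>1)\ge\tfrac12e^{\Lambda(z^*)-z^*(a+m^{-1/3})}\ge\tfrac12e^{-(h^*+Km^{-1/3})\ell}\ge e^{-\ell}.$$

Both cases give the required bound. ∎

**Lemma 7 (Gap instances).** For every sufficiently large fixed $k$, put $\ell=\ln k-\sqrt{\ln k}$. Consider systems of unit-capacity links in which each task uses at most $k$ links and the tasks are divided into $n$ groups. It is NP-hard to distinguish the following cases.

*Yes:* Some $t\in P$ gives one unit to one task in every group.

*No:* Every $t\in P$ satisfies

$$\sum_it_i^p\le(1+o(1))\frac{n\,\ell^{1-p}}{\gamma_p}\qquad\text{and}\qquad\sum_{i:\,t_i>1/s}t_i^p=o(s^{-p})\,n.\tag{8}$$

*Proof:* Apply Fact A with $\sigma=\delta^2\ell^{-4}$. The degrees and alphabet sizes are $\ell^{O(1)}$. Let $n=|\mathcal L|$, and let $D$ be the degree of the vertices in $\mathcal R$.

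Identify a map $\chi:\Sigma_2\to\{1,\dots,D\}$ with the indicator vector of its graph. By Fact B, there is a family $\mathcal X$ of at most $e^\ell\ell^{O(1)}$ maps with the following property. For every real array $(z_{j,\omega})$,

$$\max_{\chi\in\mathcal X}\sum_\omega z_{\chi(\omega),\omega}\le1\quad\Longrightarrow\quad\Pr_\chi\Big(\sum_\omega z_{\chi(\omega),\omega}>1\Big)<e^{-\ell}.\tag{9}$$

Here the probability refers to a uniformly random map. The family depends only on $k$ and $p$, so it is a fixed part of the reduction.

*Construction.* The group of $u\in\mathcal L$ consists of the tasks $(u,\alpha)$ with $\alpha\in\Sigma_1$, and these tasks share one link. For each $v\in\mathcal R$, with neighbors $u_1,\dots,u_D$, and each $\chi\in\mathcal X$, create a link $(v,\chi)$. It is used by the tasks

$$\{(u_j,\alpha)\mid\chi(\pi_{u_jv}(\alpha))=j\}.$$

Every task uses at most $e^\ell\ell^{O(1)}\le k$ links.

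*Completeness.* Given a labeling that satisfies all edges, allocate one unit to the task in each group that corresponds to the label of its vertex. If $v$ has label $\omega$, then the only neighbor that loads $(v,\chi)$ is $u_{\chi(\omega)}$. The allocation is therefore feasible.

*Soundness.* Suppose that at most a fraction $\sigma$ of the edges can be satisfied, and let $t\in P$. Call a task *heavy* if it receives at least $\ell^{-2}$. A group has at most $\ell^2$ heavy tasks. Its other tasks contribute at most $\ell^{-2(p-1)}$ to $\sum_it_i^p$.

Fix $v\in\mathcal R$. Let $z_{j,\omega}\in[0,1]$ be the total allocation to the heavy tasks $(u_j,\alpha)$ with $\pi_{u_jv}(\alpha)=\omega$. Call $\omega$ *popular* at $v$ if $z_{j,\omega}>0$ for more than $\delta D$ indices $j$. There are at most $\ell^2/\delta$ popular labels. Call the edge $u_jv$ *bad* if $z_{j,\omega}>0$ for some popular $\omega$.

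Give each $u$ the label of a uniformly random heavy task in its group, and give each $v$ a uniformly random popular label. Where none exists, choose any label. A bad edge is satisfied with probability at least $\delta\ell^{-4}$. Hence the fraction of bad edges is at most $\sigma\ell^4/\delta=\delta$.

For the unpopular labels at $v$, put $Y_\omega=z_{\chi(\omega),\omega}$, with $\chi$ uniformly random. These variables are independent, and $\Pr(Y_\omega>0)\le\delta$. For $\chi\in\mathcal X$, their sum is at most the load of link $(v,\chi)$. By (9), they satisfy the hypothesis of Lemma 6.

If $u_jv$ is not bad, then superadditivity of $x^p$ gives

$$\sum_{\alpha:\ (u_j,\alpha)\text{ heavy}}t_{u_j,\alpha}^p\le\sum_{\omega\text{ unpopular}}z_{j,\omega}^p.$$

The average of the right side over $j$ is $\sum_\omega\mathbb E[Y_\omega^p]$. For a bad edge, the left side is at most 1. We average over all edges and use biregularity and Lemma 6 ii) to obtain

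$$\frac1n\sum_it_i^p\le\ell^{-2(p-1)}+\delta+(1+o(1))\frac{\ell^{1-p}}{\gamma_p}.$$

This is the first bound in (8).

A task with allocation above $1/s$ is heavy, and it contributes to an entry $z_{j,\omega}>1/s$. The same averaging, now with Lemma 6 i), bounds the second sum in (8) by $(\delta+o(s^{-p}))n=o(s^{-p})n$. ∎

**Theorem 8 (Hybrid allocation problem).** Fix $p>1$ and $\varepsilon\in(0,1)$. The following statements hold for all sufficiently large $k$.

i) If all utilities have steepness at most $p$, then Algorithm 2 runs in polynomial time and solves (6) within a factor $(1+\varepsilon)\gamma_p(\ln k)^{p-1}$.

ii) It is NP-hard to approximate (6) within a factor $(1-\varepsilon)\gamma_p(\ln k)^{p-1}$. This holds even if all resources are links of equal capacity and all utilities equal $t^p/(1+t^p)$.

*Proof:* Since $\beta=\Theta((\ln k)^{1-p})$, we have $\beta<1/2$ for large $k$. Each run of Algorithm 1 then takes $N(\ln k)^{O(1)}$ rounds, and the total running time is polynomial.

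Consider a correct guess. Apply Lemma 1 to an optimal allocation to obtain $o$. By (1), $F(o)\ge(1-\eta)^p\mathrm{OPT}\ge V$. Concavity and monotonicity of $g_i$ give, for every $Z\ge0$,

$$g_i\big(Z+(o_i/c)^p\big)-g_i(Z)\ge c^{-p}\big(g_i(Z+o_i^p)-g_i(Z)\big)\ge c^{-p}\big(f_i(o_i)-g_i(Z)\big).$$

Summing over $i$ proves (4).

As $k\to\infty$, we have $-A\ln(1-\beta)=(1+o(1))(b-1)L$. Also, $c\ln b\ge Lb\ln b=p(b-1)L$. Thus (5) gives

$$\ln\zeta\le\ln k-(p-1)(b-1)L+o(\ln k)=-(\varepsilon_1-o(1))\ln k,$$

and so $\zeta\to0$.

We next convert the score into utility. Fix a task $i$, number its requests in order of insertion, and put $z_q=(\tau_q/c)^p$. By (3), $t_i^p\ge\sum_q\theta_q^pz_q$. For $Z'\le Z$, concavity gives

$$g_i(Z'+\theta_q^pz_q)-g_i(Z')\ge\theta_q^p\big(g_i(Z+z_q)-g_i(Z)\big).$$

Take $Z'=\sum_{q'<q}\theta_{q'}^pz_{q'}$ and $Z=\sum_{q'<q}z_{q'}$. The right side is then $\theta_q^pv_q$, and the left sides telescope. Summing over all tasks and using $\theta^p\ge1-p(1-\theta)$, we obtain

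$$F(t)\ge\sum_q\theta_q^pv_q\ge(1-p\zeta)U(S)\ge(1-o(1))\,\beta\,\mathrm{OPT}.$$

Finally,

$$1/\beta=(1+o(1))\,b^pL^{p-1}=(1+\varepsilon/2+o(1))\,\gamma_p(\ln k)^{p-1}.$$

This proves i).

For ii), take the instances of Lemma 7 and scale all capacities to $1/k$. On $[0,1/k]$, the Hill function lies between $t^p/(1+k^{-p})$ and $t^p$. By the first bound in (8), the optima in the two cases differ by a factor of at least $(1-o(1))\gamma_p\ell^{p-1}$. Since $\ell=(1-o(1))\ln k$, the statement follows. ∎

An instance with parameter $k$ is also an instance for every larger parameter. Statement i) therefore gives a factor $O_p((1+\ln k)^{p-1})$ for all $k\ge1$.

The algorithm does not depend on exact evaluation of powers. Replacing each $(\tau/c)^p$ by a rational lower estimate of relative error at most $\eta$ costs one more factor $1-\eta$, and nearby rationals may be used for the parameters. For Hill utilities and rational resources, both statements thus hold in the usual bit model.

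## V. Hybrid Assignment Problem

### A. Problem description

Suppose that the tasks are partitioned into *jobs*. The tasks of a job are alternative ways of carrying it out, for instance with different teams or along different routes. Only one alternative counts. The hybrid assignment problem is

$$\text{maximize}\quad H(t)=\sum_{\text{jobs }J}\ \max_{i\in J}f_i(t_i)\quad\text{subject to}\quad t\in P.\tag{10}$$

Problem (6) is the case in which each job has a single task. We again write OPT for the supremum, and we define the guesses as before.

For utilities of unbounded steepness, we let the algorithm use enlarged resources $\kappa P$. Its value is still compared with the optimum over $P$. Put

$$\kappa_k=\frac{\ln k}{\ln\ln k}.$$

### B. Approximation thresholds

**Theorem 9 (Hybrid assignment problem).** Fix $p>1$ and $\varepsilon\in(0,1)$. The following statements hold for all sufficiently large $k$.

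i) For arbitrary nondecreasing utilities, one can compute in polynomial time an allocation $t\in(1+\varepsilon)\kappa_kP$ with $H(t)\ge(1-\varepsilon)\mathrm{OPT}$.

ii) It is NP-hard to compute $t\in(1-\varepsilon)\kappa_kP$ with $H(t)\ge\varepsilon\,\mathrm{OPT}$, even for links, identical step utilities and one task per job.

iii) If all utilities have steepness at most $p$, then (10) can be approximated in polynomial time within a factor $(1+\varepsilon)\kappa_k^p$, with no enlargement.

iv) It is NP-hard to approximate (10) within a factor $(1-\varepsilon)\kappa_k^p$, even for links and the identical utilities $t^p/(1+t^p)$.

*Proof:* For i), run Algorithm 1 for each guess $V=\bar V$, with

$$\eta=1/\lceil\ln k\rceil,\quad M=1,\quad\beta=1-\varepsilon/2,\quad b=\kappa_k,\quad c=\lceil(1+\varepsilon/2)\kappa_k\rceil.$$

Use the score

$$U(S)=\sum_J\max\big\{f_{i_q}\big(\tau_q/(1-\eta)\big)\ \big|\ q\in S,\ i_q\in J\big\},$$

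where an empty maximum is zero. Multiply each output by $c/(1-\eta)^2$, and return the best result. It lies in $(1+\varepsilon)\kappa_kP$ for large $k$.

Consider a correct guess. The grid is finite, so Lemma 1 provides a grid point $o\in P$ with $H(o/(1-\eta))\ge\mathrm{OPT}\ge V$. Keeping only the best request $(i,o_i)$ of each job on the left side of (4) shows that (4) holds. Since $\ln b=(1-o(1))\ln\ln k$, equation (5) gives

$$\ln\zeta\le\ln k-c\ln b+O(\kappa_k)\le-(\varepsilon/2-o(1))\ln k.$$

In particular, $\zeta/\eta\to0$.

Call a request *kept* if $\theta_q\ge1-\eta$. By Lemma 4, the other requests have total worth at most $\zeta U(S)/\eta$. Within a job, the worths are the positive increments of a running maximum. If $q$ is the last kept request of the job, then the kept worths of the job sum to at most $f_{i_q}(\tau_q/(1-\eta))$. After the multiplication, task $i_q$ receives at least $\tau_q/(1-\eta)$. Hence

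$$H(t)\ge(1-\zeta/\eta)\,\beta V\ge(1-\varepsilon)\mathrm{OPT}.$$

For iii), apply i) with a smaller $\varepsilon$, scale the allocation down into $P$, and use (1).

For ii), use Lemma 7 with the utilities $\mathbf 1(t\ge1)$. In the yes case, $\mathrm{OPT}\ge n$. In the no case, the second bound in (8) shows that a point of $P$ has $o(1)\,n$ entries above $1/s$. For large $k$ we have $(1-\varepsilon)\kappa_k<s$, so every point of $(1-\varepsilon)\kappa_kP$ has value less than $\varepsilon n$. An algorithm as in ii) would therefore distinguish the two cases.

For iv), let the groups of Lemma 7 be the jobs. In the no case, (8) gives

$$\sum_J\max_{i\in J}t_i^p\le ns^{-p}+\sum_{i:\,t_i>1/s}t_i^p\le(1+o(1))\,ns^{-p}.$$

In the yes case, the left side can equal $n$. Scale the capacities as in Theorem 8 ii), and note that $s=(1+o(1))\kappa_k$. ∎

### C. A single resource

For one resource and one task per job, a direct greedy rule recovers the full optimum with an explicit enlargement.

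**Theorem 10 (Doubling the resource).** Let $k=1$, and let the utilities in (6) be arbitrary nondecreasing functions. For every $\varepsilon>0$, one can compute $t\in(2+\varepsilon)P$ with $F(t)\ge\mathrm{OPT}$, in time polynomial in $N$ and $1/\varepsilon$.

*Proof:* The sets $N_e$ are disjoint. After rescaling the variables and taking a direct sum, we have one submodular function $r$ and unit coefficients. Choose $\eta$ with $2/(1-\eta)\le2+\varepsilon$. Add zero to each grid, and put

$$\tilde f_i(\tau)=f_i(\tau/(1-\eta))-f_i(0).$$

Start from $y=0$. A *move* raises one entry $y_i$ to a higher grid point $\tau$ while keeping $y\in2P$. Its *slope* is $(\tilde f_i(\tau)-\tilde f_i(y_i))/(\tau-y_i)$. Repeatedly make a move of largest slope, as long as this slope is positive, and return $y/(1-\eta)$.

There are at most $N^2/\eta$ moves, and feasibility is tested by submodular minimization. By Lemma 1, it suffices to prove that $\sum_i\tilde f_i(y_i)\ge\sum_i\tilde f_i(o_i)$ for every grid point $o\in P$.

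For $\lambda>0$, let $y^\lambda$ be the first state in which no move has slope above $\lambda$. Let $x_i^\lambda$ be the smallest maximizer of $\tilde f_i(\tau)-\lambda\tau$ over the grid points $\tau\le o_i$. Then

$$\sum_i\tilde f_i(y_i)\ge\int_0^\infty\sum_iy_i^\lambda\,d\lambda,\qquad\tilde f_i(o_i)=\int_0^\infty x_i^\lambda\,d\lambda .$$

The first relation holds because a move contributes to $y^\lambda$ only if its slope exceeds $\lambda$. The second holds because the maximum value has derivative $-x_i^\lambda$ in $\lambda$ almost everywhere, and falls from $\tilde f_i(o_i)$ to zero.

Fix $\lambda$, and let $I=\{i\mid y_i^\lambda<x_i^\lambda\}$. For $i\in I$, raising $y_i^\lambda$ to $x_i^\lambda$ has slope above $\lambda$, so it must be infeasible. Hence there is a set $B_i\ni i$ with

$$2r(B_i)-y^\lambda(B_i)<x_i^\lambda-y_i^\lambda.$$

The set function $2r-y^\lambda$ is nonnegative and submodular, and therefore subadditive. For $B=\bigcup_{i\in I}B_i$, we obtain

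$$2x^\lambda(B)-y^\lambda(B)\le2r(B)-y^\lambda(B)\le x^\lambda(I)\le x^\lambda(B).$$

Thus $y^\lambda(B)\ge x^\lambda(B)$. Outside $B$, we have $y_i^\lambda\ge x_i^\lambda$. Hence $\sum_iy_i^\lambda\ge\sum_ix_i^\lambda$, and integration over $\lambda$ completes the proof. ∎

The constant 2 cannot be replaced by one below $e/(e-1)$, unless P = NP. Feige [16] showed that, for sets of equal size, it is NP-hard to decide whether $n$ of them partition the ground set or any $n$ of them cover at most a fraction $1-1/e+\varepsilon$ of it. To apply this, regard each element as an operator with one unit of time. Regard each set as a task for which its elements are qualified, with a step utility at the common set size.

## VI. Conclusions and Future Directions

We determined, to first order in $k$, how well sigmoid utilities of bounded steepness can be optimized under $k$ polymatroid constraints per task. The thresholds are $\gamma_p(\ln k)^{p-1}$ for allocation and $(\ln k/\ln\ln k)^p$ for assignment. Without a steepness bound, the required enlargement of the resources is $\ln k/\ln\ln k$. One penalty method attains all three bounds.

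The thresholds are asymptotic, and the best constants for small $k$ remain open. For one polymatroid, the best enlargement lies between $e/(e-1)$ and $2$. The lower bounds for bounded steepness use Hill functions, so they apply to the class as a whole, and a particular member such as a fixed logistic function may admit a better factor. It would also be interesting to extend the bin-packing problem of [1] to bins that are polymatroids.

## References

[1] V. Srivastava and F. Bullo. Hybrid combinatorial optimization: Sample problems and algorithms. *IEEE Conference on Decision and Control*, 2011.

[2] V. Srivastava and F. Bullo. Knapsack problems with sigmoid utilities: Approximation algorithms via hybrid optimization. *European Journal of Operational Research*, 236:488–498, 2014.

[3] T. Ibaraki and N. Katoh. *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, 1988.

[4] A. Federgruen and H. Groenevelt. The greedy procedure for resource allocation problems: Necessary and sufficient conditions for optimality. *Operations Research*, 34(6), 1986.

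[5] M. Fazel and M. Chiang. Network utility maximization with nonconcave utilities using sum-of-squares method. *IEEE Conference on Decision and Control*, 2005.

[6] M. Udell and S. Boyd. Maximizing a sum of sigmoids. Manuscript, 2014.

[7] J. Wang, M. Ashour, C. Lagoa, N. Aybat, H. Che, and Z. Duan. Non-concave network utility maximization in connectionless networks: A fully distributed traffic allocation algorithm. arXiv:1702.08539.

[8] J. Cardinal and C. Dumeunier. Set covering problems with general objective functions. arXiv:0802.2184.

[9] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. On $k$-column sparse packing programs. arXiv:0908.2256.

[10] A. Srinivasan. An extension of the Lovász local lemma, and its applications to integer programming. *SIAM Journal on Computing*, 36, 2006.

[11] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. *STOC*, 2007.

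[12] A. Linhares, N. Olver, C. Swamy, and R. Zenklusen. Approximate multi-matroid intersection via iterative refinement. *Mathematical Programming*, 183, 2020.

[13] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.

[14] Y. Azar and I. Gamzu. Efficient submodular function maximization under linear packing constraints. arXiv:1007.3604.

[15] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[16] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[17] S. Barman, O. Fawzi, S. Ghoshal, and E. Gürpınar. Tight approximation bounds for maximum multi-coverage. *IPCO*, 2020.

[18] N. Alon, N. Gravin, T. Pollner, A. Rubinstein, H. Wang, S. M. Weinberg, and Q. Zhang. A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions. *ITCS*, 2025.

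[19] S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 48(4), 2001.

[20] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

[21] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.
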